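\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\title{Flow Time Under an Active Time Budget:\\ Equal-Length Jobs with Arbitrary Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ jobs of equal length, with integer release times and deadlines in $[0,U]$, which must all be run in at most $k$ synchronized batches of size at most $B$ so that total flow time is minimized. On one machine, Davies, Khuller, and Zhang solved this problem in time $O(Bkn)$ for unit jobs with agreeable deadlines. For arbitrary deadlines their runtimes are $O(Bk^2n^4)$ for unit jobs and $O(Bk^2n^7)$ for uniform length jobs, and they asked for fast algorithms, even approximate ones.

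We give fast exact algorithms for arbitrary deadlines on any number of identical machines. For unit jobs, our algorithm is deterministic and runs in near-linear time $O(n\log^2 n\log(nU))$. It compresses all deadline constraints into one increasing function, from which optimal batch times are read off by rounding. For uniform length jobs, we give a randomized algorithm with runtime $(Bkn)^{1+o(1)}\log U$. In both settings, we prove that the optimal flow time is a convex function of $k$.
\end{abstract}

\section{Introduction}

A processor that can run several jobs at once often draws about the same power whether it is full or nearly empty. The \emph{active time} model of Chang, Gabow, and Khuller \cite{CGK} therefore charges a schedule for the time during which the machine is on. Saving active time means holding jobs back until they can share a batch, and clients pay for this in delay. Davies, Khuller, and Zhang \cite{DKZ} proposed to control both costs by fixing a budget of batches and minimizing flow time within it.

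We study their model, on $m\ge1$ identical machines rather than one. Each job $j\in[n]$ has length $p$, an integer release time $r_j\ge 0$, and an integer deadline $d_j$ with $r_j+p\le d_j\le U$, where $U\geq 2$. A \emph{batch} is a set of at most $B$ jobs that start together at an integer time and occupy one machine for $p$ slots. Every job must be run, with completion time $C_j\in[r_j+p,d_j]$. The flow time of a schedule is $\sum_j(C_j-r_j)$, which is its total waiting time plus $np$. Jobs are \emph{unit} if $p=1$, and \emph{uniform} for general $p$. Deadlines are \emph{agreeable} if $r_i<r_j$ implies $d_i\le d_j$.

In the shuttle example of \cite{DKZ}, jobs are riders and batches are trips. Agreeable deadlines mean that nobody ever needs to overtake anybody in the line. The assumption fails as soon as a rider in a hurry arrives behind riders with time to spare, and it fails in the same way on a server that mixes interactive and background work. Without it, the known runtimes grow to $O(Bk^2n^4)$ for unit jobs and $O(Bk^2n^7)$ for uniform jobs. Davies, Khuller, and Zhang suggested that computational barriers might separate the two cases. They asked whether arbitrary deadlines can be handled quickly, exactly or approximately, and they called for a better understanding of the Pareto frontier between active time and an objective. This paper addresses both questions.

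\subsection{Related Work}

Baptiste \cite{Baptiste} gave polynomial dynamic programs for batching uniform jobs on one machine under a large class of objectives. The bounds of \cite{DKZ} for arbitrary deadlines come from adding a budget to his program, and we know of no later improvement. Faster algorithms exist when flow time is ignored. Lazy Activation \cite{CGK} minimizes the number of batches for unit jobs in time $O(n\log n)$. For uniform jobs, Condotta, Knust, and Shakhlevich \cite{CKS} decide feasibility in time $O(n^2)$ on one machine and $O(n^3\log n)$ on $m$ machines. Koehler and Khuller \cite{KK} minimize the number of batches and the makespan on $m$ machines in time $O(n^3)$, and give a pseudo-polynomial algorithm for more general objectives.

For preemptive jobs of different lengths, minimizing active time is \textsf{NP}-hard \cite{SP} and has a $2$-approximation \cite{CKM}. Albers and van der Heijden \cite{AH} recently studied throughput under an active time budget for such jobs.

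Exact linear programs are known in two special cases of our model. For $B=1$, where the budget plays no role, they are due to Brucker and Kravchenko \cite{BK} and to D\"urr and Hurand \cite{DH}, who use difference constraints on prefix counts. For $p=1$ with a price per batch, reversing time gives a lot-sizing problem. Wolsey \cite{Wolsey} gave tight formulations for lot-sizing with production time windows, and Anily, Tzur, and Wolsey \cite{ATW} did so for several items with ordered storage costs. Section~\ref{sec:uniform} builds on the ideas of both lines of work, including the splitting of a variable by residues as in Conforti et al.\ \cite{CDEW}. These formulations have at least quadratic size, so they do not give near-linear algorithms.

The lattice inequality of Section~\ref{sec:frontier} is an instance of L-convexity \cite{Murota}, and inequalities of this kind for queue lengths go back to Hajek \cite{Hajek}. Meeting a budget by searching for a price and splicing two solutions is familiar from $k$-link paths in Monge graphs \cite{AST}.

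\subsection*{Nested windows}

With agreeable deadlines, batches can be taken to consist of consecutive jobs, and the fast algorithms of \cite{DKZ} recurse on prefixes. To see what changes, take $B=k=2$ and four unit jobs with $(r_j,d_j)=(0,4),(1,4),(2,3),(3,4)$. The last two jobs force batches at times $2$ and $3$. The batch at time $2$ takes the third job and leaves an earlier one behind. In larger instances, long stretches of batches each leave jobs behind, and the time of one batch can be dictated by another that is far away.

Intuitively, the batches in such a stretch are full and should be as early as possible, which is what Lazy Activation achieves when run backward. But the end of the stretch is unknown, and one run for each possible end already takes quadratic time. Our main structural result is that the relevant parts of all these runs are roundings of a single function.

\subsection{Our Contributions}

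Let $\OPT(k)$ be the least flow time of a schedule with at most $k$ batches, or $\infty$ if there is none. In our algorithms we assume $B,k,m\le n\le Bk$, since larger parameters can be reduced to $n$ and an instance with $n>Bk$ is infeasible. Arithmetic on $O(\log(nU))$-bit integers takes constant time. Our main result concerns unit jobs.

\begin{thm}\label{thm:unit}
For unit jobs with arbitrary deadlines on $m$ identical machines, a deterministic algorithm finds a schedule of minimum flow time with at most $k$ batches, or reports that none exists, in time $O(n\log^2n\log(nU))$ and space $O(n\log n)$. The same holds for uniform jobs when $m\ge k$.
\end{thm}

Since $Bkn\ge n^2$, for polynomially bounded times this also beats the bound of \cite{DKZ} for agreeable deadlines. When $p>1$ and machines are scarce, batches also block one another. Up to a subpolynomial factor and $\log U$, we solve this most general case in the time that \cite{DKZ} needed for its most restricted one.

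\begin{thm}\label{thm:uniform}
For uniform jobs with arbitrary deadlines on $m$ identical machines, a randomized algorithm finds a schedule of minimum flow time with at most $k$ batches, or reports that none exists, in time $(Bkn)^{1+o(1)}\log U$ with high probability.
\end{thm}

We are not aware of an earlier polynomial algorithm when $m$, $B$, and $p$ are all part of the input. Next, we show that active time always has diminishing returns.

\begin{thm}\label{thm:convex}
For uniform jobs with arbitrary deadlines on $m$ identical machines, if $\OPT(k-1)<\infty$, then
$\OPT(k-1)-\OPT(k)\ge\OPT(k)-\OPT(k+1)$.
\end{thm}

At the end of Section~\ref{sec:uniform}, we extend Theorems~\ref{thm:uniform} and~\ref{thm:convex} to objectives whose priorities are consistent with the deadlines, with an extra factor of $n$ in the runtime. These include weighted flow time and total tardiness without hard deadlines. The table compares the runtimes for flow time. Unlike those of \cite{DKZ}, ours depend logarithmically on $U$.

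\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
deadlines, machines & unit & uniform\\
\hline\hline
agreeable, $m=1$ \cite{DKZ} & $O(Bkn)$ & $O(Bkn^5)$\\
\hline
arbitrary, $m=1$ \cite{DKZ} & $O(Bk^2n^4)$ & $O(Bk^2n^7)$\\
\hline
arbitrary, any $m$ (this paper) & $O(n\log^2n\log(nU))$ & $(Bkn)^{1+o(1)}\log U$, randomized\\
\hline
\end{tabular}
\end{center}

As for techniques, we describe a schedule only by how many batches it has started by each time. These descriptions form a lattice on which flow time is submodular. This gives Theorem~\ref{thm:convex} and leads to the network behind Theorem~\ref{thm:uniform}. The main new idea, used for Theorem~\ref{thm:unit}, is an increasing function $\Phi$ that we call the \emph{clock}. It does not depend on the budget. In the stretches described above, batches can be placed at unit spacing on the clock, so each transition of a prefix dynamic program becomes a range query. An exchange argument and a potential function then show that only $O(n\log n)$ transitions need to be examined.

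\section{The Pareto frontier}\label{sec:frontier}

This section sets up the notation for all of our results and proves Theorem~\ref{thm:convex}. Fix a list $\tau_1\le\dots\le\tau_L$ of allowed start times that contains every release time. We call its indices \emph{positions} and put $\Delta_t=\tau_{t+1}-\tau_t$. Job $j$ may be served at the positions in $[\ell_j,e_j]$, where $\ell_j$ is a fixed position with $\tau_{\ell_j}=r_j$, and $e_j$ is the last position with $\tau_{e_j}+p\le d_j$. For $s,t\in\{0,\dots,L\}$, let
\[
N(s,t)=|\{j: s<\ell_j,\ e_j\le t\}|,\qquad h(s,t)=\lceil N(s,t)/B\rceil .
\]

A \emph{profile} is a nondecreasing function $Y:\{0,\dots,L\}\to\mathbb Z$. It opens $Y(t)-Y(t-1)$ batches at position $t$, which may stay empty. Its \emph{size} is $Y(L)-Y(0)$. Adding an integer constant to $Y$ changes nothing. Serving all jobs requires
\begin{equation}\label{eq:H}
Y(t)-Y(s)\ge h(s,t)\qquad\text{for all } s<t. \tag{H}
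\end{equation}
The batches fit on $m$ machines, by round robin, exactly when
\begin{equation}\label{eq:M}
Y(t)-Y(s)\le m\qquad\text{for all } s<t \text{ with } \tau_t-\tau_{s+1}<p. \tag{M}
\end{equation}
For a job set $J$, let $A^J(t)=|\{j\in J:\ell_j\le t\}|$ and
\[
Q^J_Y(t)=\max_{0\le s\le t}\bigl(A^J(t)-A^J(s)-B\,(Y(t)-Y(s))\bigr).
\]
We omit $J$ when it is $[n]$. A job \emph{waits after $t$} if $\ell_j\le t$ and it is not served by position $t$.

Fix a \emph{priority order} of the jobs by nondecreasing deadline. The \emph{greedy assignment} scans the positions from left to right and fills the open batches with the released, unserved jobs that come first in this order. The next lemma collects standard facts about this rule.

\begin{lemma}\label{lem:greedy}
Let $Y$ satisfy \eqref{eq:H}. The greedy assignment serves every job in its window. For each prefix $J$ of the priority order and each $t$, it leaves exactly $Q^J_Y(t)$ jobs of $J$ waiting after $t$, and no assignment leaves fewer. In particular, the least total waiting time for $Y$ is
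$W(Y)=\sum_{t=1}^{L-1}\Delta_t\,Q_Y(t)$.
\end{lemma}
\begin{proof}
Of the jobs of $J$ released at positions in $(s,t]$, at most $B(Y(t)-Y(s))$ are served by position $t$. This gives the lower bound. The greedy assignment treats $J$ as if no other jobs existed. Let $s\le t$ be the last index after which no job of $J$ waits, possibly $s=0$. Every batch in $(s,t]$ is filled with jobs of $J$, so the bound is attained at $s$.

Now take the prefix $J=\{j:e_j\le t\}$. Here $A^J(t)-A^J(s)=N(s,t)$, so \eqref{eq:H} gives $Q^J_Y(t)=0$, and no deadline is missed. Finally, the waiting time of a job is the sum of $\Delta_t$ over all $t$ after which it waits.
\end{proof}

Write $\vee$ and $\wedge$ for pointwise maximum and minimum.

\begin{lemma}\label{lem:lattice}
Let $Y$ and $Y'$ be profiles. Any inequality in \eqref{eq:H} or \eqref{eq:M} that holds for both also holds for $Y\vee Y'$ and $Y\wedge Y'$. Moreover, for all $J$ and $t$,
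\[
Q^J_{Y\vee Y'}(t)+Q^J_{Y\wedge Y'}(t)\le Q^J_Y(t)+Q^J_{Y'}(t).
\]
\end{lemma}
\begin{proof}
Each inequality has the form $Y(x)\le Y(y)+\text{const}$, which is preserved by maxima and minima. Next, $Q_Y^J(t)=A^J(t)-BY(t)+E(Y)$, where $E(Y)=\max_{s\le t}(BY(s)-A^J(s))$. The terms other than $E$ contribute equally to both sides. We have $E(Y\vee Y')=\max(E(Y),E(Y'))$ and $E(Y\wedge Y')\le\min(E(Y),E(Y'))$.
\end{proof}

\begin{lemma}\label{lem:splice}
Let $Y$ and $Y'$ satisfy \eqref{eq:H} and have sizes $\alpha$ and $\gamma$. For any integer $\beta\in[\alpha,\gamma]$, one can find in time $O(L)$ two profiles satisfying \eqref{eq:H}, of sizes $\beta$ and $\alpha+\gamma-\beta$, whose waiting times sum to at most $W(Y)+W(Y')$. They satisfy \eqref{eq:M} if $Y$ and $Y'$ do.
\end{lemma}
\begin{proof}
Add constants so that $Y(0)=0$ and $Y'(L)=\beta$. Then $Y\vee Y'$ runs from $0$ to $\beta$, and $Y\wedge Y'$ runs from $\beta-\gamma$ to $\alpha$. Apply Lemma~\ref{lem:lattice}.
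\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Allow every integer start time in $[0,\max_jd_j-p]$. Let $F(\alpha)$ be the least $W(Y)$ over profiles of size $\alpha$ that satisfy \eqref{eq:H} and \eqref{eq:M}. By Lemma~\ref{lem:splice}, the set on which $F$ is finite is an interval, and $2F(\alpha)\le F(\alpha-1)+F(\alpha+1)$ there. By Lemma~\ref{lem:greedy}, $\OPT(k)=np+\min_{\alpha\le k}F(\alpha)$. This minimum follows the convex function $F$ down to its least value and is constant afterward, so it is convex.
\end{proof}

\section{Unit jobs, arbitrary deadlines}\label{sec:unit}

We now prove Theorem~\ref{thm:unit}. The first step removes the machine constraint, by adapting the pre-processing of \cite{CGK,DKZ}.

\begin{lemma}\label{lem:pre}
For unit jobs, the problem on $m$ machines reduces in time $O(n\log n)$ to the problem with an unlimited number of machines.
\end{lemma}
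\begin{proof}
Suppose more than $mB$ jobs are released at time $t$. Keep the $mB$ of them with the earliest deadlines, and postpone the release of the others to $t+1$. If a schedule runs a postponed job at $t$, then it runs some kept job later, and the two can be swapped. So feasibility and the optimal sum of completion times do not change. We apply this step from left to right, using a heap keyed by deadline and skipping times at which the heap is empty. Each time visited fixes the release of at least one job, so this takes time $O(n\log n)$. If a release time reaches its job's deadline, the instance is infeasible.

Now at most $mB$ jobs share a release time. Take an optimal schedule with at most $k$ batches on unlimited machines, and suppose it starts more than $mB$ jobs at time $t$. Regroup these jobs so that $m$ full batches contain all those released at $t$, and move the other batches to $t-1$. This lowers the flow time, a contradiction. Hence the jobs that start at any one time can be packed into at most $m$ batches.
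\end{proof}

The machine constraint is also vacuous when $m\ge k$. For the rest of this section, then, machines are unlimited and $p$ is arbitrary.

Number the jobs so that $r_1\le\dots\le r_n$. Each nonempty batch can be started at the release time of its highest-numbered job. So we take $L=n$, $\tau_t=r_t$, and $\ell_j=j$, and we place each batch at the position of that job. In particular, one batch per position suffices. We will use that, for $s\le x\le t$,
\begin{equation}\label{eq:split}
h(s,t)\le\lceil (x-s)/B\rceil+h(x,t),
\end{equation}
which holds because only $x-s$ jobs are released at positions in $(s,x]$.

For now, replace the budget by a price $\lambda>0$ per batch. Let $G(b)$ be the least cost, waiting time plus price, of serving the jobs $[b]$ within their windows at positions up to $b$. Put $G(0)=0$. Such a solution can be taken to have exactly one batch at $b$, and we describe it by the number $X(s)$ of batches at positions strictly between $s$ and $b$.

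Formally, a \emph{$b$-plan} is a function $X:\{0,\dots,b-1\}\to\mathbb Z$ with $X(b-1)=0$ such that
\begin{align}
X(s)-X(t)&\ge h(s,t)\qquad\text{for all } s<t<b, \tag{P1}\label{eq:P1}\\
c(X):=\min_{s<b}\,(s+BX(s))&\ge b-B. \tag{P2}\label{eq:P2}
\end{align}
These conditions are exactly \eqref{eq:H} for the jobs $[b]$, with windows cut off at $b$, and the profile given by $Y(s)=-X(s)$ for $s<b$ and $Y(b)=1$. In this notation,
\begin{equation}\label{eq:cost}
Q_X(t)=t+BX(t)-\min_{s\le t}\,(s+BX(s)),\qquad
\cost(X)=\lambda\,(X(0)+1)+\sum_{t=1}^{b-1}\Delta_t\,Q_X(t).
\end{equation}
Thus $c(X)=b-1-Q_X(b-1)$ is the number of jobs served before the last batch. Let $V(b,c)$ be the least cost of a $b$-plan with $c(X)=c$, or $\infty$ if there is none. Then
\begin{equation}\label{eq:dp}
G(b)=\min_{\max(0,b-B)\le c<b}V(b,c).
\end{equation}

\subsection*{The clock}

Let $\varepsilon_s=2^{s-n}$. The \emph{clock} is defined by $\Phi(n)=0$ and
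\begin{equation}\label{eq:clock}
\Phi(s)=\min_{s<t\le n}\bigl(\Phi(t)-h(s,t)\bigr)-\varepsilon_s\qquad\text{for } s=n-1,\dots,0 .
\end{equation}
By induction, $\Phi(s)$ is an odd multiple of $\varepsilon_s$ for $s<n$. The algorithm never writes these long numbers down; see Lemma~\ref{lem:compute}. The definition gives
\begin{equation}\label{eq:lower}
\Phi(t)-\Phi(s)>h(s,t)\ge0\qquad\text{for all } s<t .
\end{equation}
So the clock runs at least as fast as the deadlines require. The next claim says that it never runs a full unit ahead of any plan, for any prefix of the jobs.

\begin{claim}\label{cl:upper}
Every $b$-plan $X$ satisfies $\Phi(b-1)-\Phi(s)<X(s)+1$ for all $s<b$.
\end{claim}
\begin{proof}
We use downward induction on $s$. The case $s=b-1$ is trivial. For $s<b-1$, let $t$ attain the minimum in \eqref{eq:clock}. Then $\Phi(b-1)-\Phi(s)=D+\varepsilon_s$, where
\[
D=\Phi(b-1)-\Phi(t)+h(s,t).
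\]
If $t<b$, the inductive hypothesis and \eqref{eq:P1} give $D<X(t)+1+h(s,t)\le X(s)+1$.

If $t\ge b$, then \eqref{eq:split}, \eqref{eq:P2}, and \eqref{eq:lower} give
\[
h(s,t)\le\lceil(b-s)/B\rceil+h(b,t)\le X(s)+1+\Phi(t)-\Phi(b),
\]
where $h(b,b)=0$. Since $\Phi(b-1)<\Phi(b)$, we again have $D<X(s)+1$.

Both $b-1$ and $t$ exceed $s$, so $D$ is a multiple of $2\varepsilon_s$. So is the integer $X(s)+1$. Therefore $D+\varepsilon_s<X(s)+1$.
\end{proof}

For $s<b$, define the rounding
\[
X_b(s)=\lfloor\Phi(b-1)-\Phi(s)\rfloor .
\]
It is nonnegative and nonincreasing in $s$, and it satisfies \eqref{eq:P1} by \eqref{eq:lower}. Our main structural lemma shows that an optimal plan can be taken to follow $X_b$ from the last position at which its queue is empty.

\begin{lemma}\label{lem:structure}
Let $\max(0,b-B)\le c<b$. Let $i$ be the least integer with $0\le i\le c/B$ and $X_b(c-iB)\le i$. If there is no such $i$, then $V(b,c)=\infty$. Otherwise, with $a=c-iB$,
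\begin{equation}\label{eq:V}
V(b,c)=G(a)+\lambda\,(i+1)+\sum_{t=a+1}^{b-1}\Delta_t\,\bigl(t+BX_b(t)-c\bigr),
\end{equation}
and this value is attained by a plan that equals $X_b$ on $[a,b-1]$.
\end{lemma}
\begin{proof}
\textbf{Upper bound.} Suppose $i$ exists. Then $X_b(a)=i$. This is clear if $i=0$, and otherwise $X_b(a)\ge X_b(a+B)\ge i$ by the minimality of $i$. Hence $a+BX_b(a)=c$.

Also, $s+BX_b(s)\ge c$ for all $s\in[a,b-1]$. This is clear if $s\ge c$. Otherwise $c-(i'+1)B\le s<c-i'B$ for some $0\le i'<i$, and then $X_b(s)\ge X_b(c-i'B)\ge i'+1$.

Let $X=X_b$ on $[a,b-1]$. If $a>0$, take an $a$-plan $\widehat X$ of cost $G(a)$, and let $X(s)=\widehat X(s)+1+i$ for $s<a$. For such $s$, condition \eqref{eq:P2} for $\widehat X$ gives $X(s)-X(a)\ge\lceil(a-s)/B\rceil$, and so $s+BX(s)\ge c$. Thus $c(X)=c$. Condition \eqref{eq:P1} is inherited from $\widehat X$ when $t<a$ and from $X_b$ when $s\ge a$. When $s<a\le t$, it follows from \eqref{eq:split} with $x=a$. So $X$ is a $b$-plan. By \eqref{eq:cost}, $Q_X(t)$ equals $Q_{\widehat X}(t)$ for $t<a$ and $t+BX_b(t)-c$ for $t\ge a$. Hence $\cost(X)$ is the right side of \eqref{eq:V}.

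\smallskip\noindent
\textbf{Lower bound.} Suppose $V(b,c)<\infty$. Among the plans attaining $V(b,c)$, choose $X$ with $\sum_sX(s)$ least. Let $a'$ be the largest index with $a'+BX(a')=c$. We first show that
\begin{equation}\label{eq:blocked}
\text{for each } s\in[a',b-2] \text{ there is } t\in(s,b) \text{ with } X(s)-X(t)=h(s,t).
\end{equation}
For any such $s$, the choice of $a'$ gives $s+1+BX(s+1)>c$, that is, $s+BX(s+1)\ge c$. For $s=a'$, this says $X(s+1)\ge X(s)$, so \eqref{eq:P1} is tight for $t=s+1$.

Now let $s>a'$, and suppose that no $t$ is tight. Then decreasing $X(s)$ by one preserves \eqref{eq:P1}. In particular the new value is at least $X(s+1)$, so $s+BX(s)$ stays at least $c$. Every minimum in \eqref{eq:P2} and \eqref{eq:cost} that involves $s$ is therefore still $c$, attained at $a'$. So $c(X)$ is unchanged and the cost does not increase. This contradicts the choice of $X$ and proves \eqref{eq:blocked}.

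By \eqref{eq:blocked}, \eqref{eq:lower}, and downward induction, $X(s)\le\Phi(b-1)-\Phi(s)$ on $[a',b-1]$. Together with Claim~\ref{cl:upper}, this gives $X=X_b$ on $[a',b-1]$.

We have $a'=c-X(a')B$. For $0\le i'<X(a')$, the index $c-i'B$ exceeds $a'$, so $c-i'B+BX_b(c-i'B)>c$, which means $X_b(c-i'B)>i'$. Hence $i$ exists, $i=X(a')$, and $a=a'$.

Finally, $X(s)-X(a)\ge(a-s)/B$ for $s<a$, because $s+BX(s)\ge c$. With \eqref{eq:P1}, this shows that the batches of $X$ at positions up to $a$ can serve the jobs $[a]$. So $\lambda(X(0)-X(a))+\sum_{t<a}\Delta_tQ_X(t)\ge G(a)$. The remaining terms of $\cost(X)$ are the remaining terms of \eqref{eq:V}.
\end{proof}

\subsection*{Pruning the recurrence}

Recurrence \eqref{eq:dp} still has up to $nB$ entries. We think of $b$ as a row and $c$ as a column. Write $\Phi(s)=-Z(s)-\rho(s)$, with $Z(s)$ an integer and $0\le\rho(s)<1$. A \emph{block} is a maximal interval $[u,v]\subseteq\{0,\dots,n-1\}$ on which $Z$ is constant. Its \emph{rows} are $b=u+1,\dots,v+1$. For each of them, $X_b$ vanishes on $[u,b-1]$.

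For this block, call a column $c$ \emph{outer} if $c\le u$ and \emph{inner} otherwise. By Lemma~\ref{lem:structure}, outer entries depend on $G$ only through $G(0),\dots,G(u)$. Inner entries have $i=0$, so
\begin{equation}\label{eq:inner}
V(b,c)=G(c)+\lambda+\sum_{j=c+1}^{b}(r_b-r_j)\qquad\text{for } u<c<b\le c+B .
\end{equation}
If row $b$ has a finite outer entry, let $c^*(b)$ be the smallest outer column that minimizes $V(b,c)$ over the outer columns.

\begin{claim}\label{cl:monotone}
If $b<b'$ are rows of one block and both have a finite outer entry, then $c^*(b)\le c^*(b')$.
\end{claim}
\begin{proof}
Let $c=c^*(b)$ and $c'=c^*(b')$, and suppose $c'<c$. Let $X$ and $X'$ be the plans that Lemma~\ref{lem:structure} gives for $V(b,c)$ and $V(b',c')$. Both vanish from $u$ on. Let $X^-=X\wedge X'$ on $[0,b-1]$. Let $X^+=X\vee X'$ on $[0,b'-1]$, where $X$ is extended by zeros.

Both new functions satisfy \eqref{eq:P1} for $t<b$, as in Lemma~\ref{lem:lattice}. For $b\le t<b'$, we have $X^+(t)=X'(t)=0$ and $X^+(s)\ge X'(s)$, so $X^+$ satisfies \eqref{eq:P1} there too. For all four functions, the minimum in \eqref{eq:P2} is attained in $[0,u]$ and is at most $u$. Hence $c(X^-)=\min(c,c')=c'$ and $c'\le c(X^+)\le u$. Since $c'\ge b'-B$, it follows that $X^-$ is a $b$-plan and $X^+$ is a $b'$-plan.

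We compare costs term by term in \eqref{eq:cost}. The total price is the same for the two pairs. For $t<b$, Lemma~\ref{lem:lattice} applies. For $b\le t<b'$, we have $Q_{X^+}(t)=t-c(X^+)\le t-c'=Q_{X'}(t)$. Therefore
\[
\cost(X^-)+\cost(X^+)\le V(b,c)+V(b',c').
\]
Since $c(X^+)$ is outer, $\cost(X^+)\ge V(b',c')$. So $V(b,c')\le\cost(X^-)\le V(b,c)$, which contradicts the choice of $c$.
\end{proof}

Monotonicity alone is not enough, since there could be many short blocks with $B$ outer columns each. Define
\[
\Psi(c)=\max_{0\le i\le c/B}\bigl(\Phi(c-iB)+i\bigr).
\]
By Lemma~\ref{lem:structure}, for $c\ge0$,
\begin{equation}\label{eq:finite}
V(b,c)<\infty\iff c<b\le c+B\ \text{ and }\ \Phi(b-1)<\Psi(c)+1 .
\end{equation}
So the finite entries of column $c$ occupy an interval of rows that starts at $c+1$. Call an outer column $c$ \emph{live} for the block $[u,v]$ if $V(u+1,c)<\infty$. Other outer columns have no finite entry in the rows of this block.

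\begin{claim}\label{cl:live}
The number of live columns, summed over all blocks, is at most $4n$.
\end{claim}
\begin{proof}
For $0\le c<n$, let $g(c)=\Psi(c)-\Phi(c)\ge0$ and
\[
\eta(c)=\min\bigl\{g(c),\ \Phi(\min(c+B,n))-\Phi(c)\bigr\}.
\]
If $c$ is live for $[u,v]$, then \eqref{eq:finite} gives $\Phi(c)\le\Phi(u)\le\Phi(c)+\eta(c)+1$. Different blocks have different values of $Z(u)=\lfloor-\Phi(u)\rfloor$. Hence $c$ is live for at most $\eta(c)+3$ blocks.

If $c+B<n$, then $\Psi(c+B)=\max\{\Phi(c+B),\Psi(c)+1\}$, and so
\[
g(c+B)=\max\bigl\{0,\ g(c)+1-(\Phi(c+B)-\Phi(c))\bigr\}\le g(c)+1-\eta(c).
\]
Sum this inequality along a residue class modulo $B$. The first column of the class has $g=0$, and the last has $\eta\le g$. So the sum of $\eta$ over the class is at most its number of columns. Thus $\sum_c(\eta(c)+3)\le4n$.
\end{proof}

\subsection*{The algorithm}

We use one standard tool. After $O(n\log n)$ time and space, a persistent segment tree returns the total weight in any axis-parallel rectangle of a set of $O(n)$ weighted points in time $O(\log n)$. In particular, it evaluates $N(s,t)$.

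\begin{lemma}\label{lem:compute}
The integers $Z(0),\dots,Z(n)$ and the sorted order of $\rho(0),\dots,\rho(n)$ can be computed in time $O(n\log^3n)$.
\end{lemma}
\begin{proof}
We first describe a data structure in the style of Overmars and van Leeuwen \cite{OvL}. Let $M(x,y)$, for $0\le x,y\le n$, be computable in time $O(\log n)$, with $M(x,y)-M(x',y)$ nondecreasing in $y$ whenever $x<x'$. We maintain a set of indices $x$ under insertions and deletions. Each index has an offset, and its \emph{value at $y$} is $M(x,y)$ plus the offset.

Store the indices at the leaves of a fixed balanced tree. At a node with two nonempty children, the largest value on the left minus the largest value on the right is nondecreasing in $y$. Store the first $y$, if any, at which this difference is nonnegative. The largest value at $y$ below any node is then found by one descent, in time $O(\log n)$. An update recomputes $O(\log n)$ thresholds from the bottom up, each by binary search, in total time $O(\log^3n)$. By examining $O(\log n)$ nodes, we can also find the largest index in a given range whose value at $y$ exceeds a given number.

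Both $N$ and its transpose have the property required of $M$. Indeed, for $s<s'$ and $t<t'$, the quantity $N(s,t')-N(s',t')-N(s,t)+N(s',t)$ counts the jobs with $s<j\le s'$ and $t<e_j\le t'$, so it is nonnegative.

Unrolling \eqref{eq:clock} shows that $-\Phi(s)$ is the greatest length of a decreasing path from $n$ to $s$, where a step from $y$ to $x<y$ has length $h(x,y)+\varepsilon_x$. The $\varepsilon$ terms on a path sum to less than $1$. Therefore $Z(n)=0$ and
\[
Z(s)=\max_{t>s}\bigl(Z(t)+h(s,t)\bigr)=\Bigl\lceil\tfrac1B\max_{t>s}\bigl(BZ(t)+N(s,t)\bigr)\Bigr\rceil .
\]
We compute $Z$ from right to left, inserting each $t$ with offset $BZ(t)$.

Call a step from $t$ to $s<t$ \emph{tight} if $Z(s)=Z(t)+h(s,t)$, or equivalently if
\[
N(s,t)-BZ(s)>-B\,(Z(t)+1).
\]
Then $\rho(s)$ is the largest sum of $\varepsilon$ terms on a tight path from $n$ to $s$. These terms are distinct powers of two that decrease along the path. So comparing two such sums amounts to comparing the vertex sequences lexicographically, with a proper prefix counting as smaller.

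Run depth-first search from $n$ along tight steps, always moving to the largest unvisited vertex available. We claim that the tree path to each $s$ is its lexicographically largest tight path. Otherwise, the two paths part at some vertex $t$, the tree path going to $x$ and the largest path to $x'>x$. When the search moved from $t$ to $x$, the vertex $x'$ had been visited. It was not on the stack, since $x'<t$. The graph is acyclic, so everything reachable from $x'$ had been visited too, including $s$. This is a contradiction.

Hence a preorder traversal of the search tree, with children in increasing order, lists the vertices by increasing $\rho$. To run the search, store the unvisited vertices $s$ with offsets $-BZ(s)$. It makes $O(n)$ queries and updates.
\end{proof}

\begin{lemma}\label{lem:priced}
Given the output of Lemma~\ref{lem:compute} and a price $\lambda>0$, an $n$-plan of cost $G(n)$ can be found with $O(n\log^2n)$ operations.
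\end{lemma}
\begin{proof}
We first evaluate a single entry $V(b,c)$ in time $O(\log n)$, assuming the required value $G(a)$ is known. Two numbers of the form $\Phi(s)$ plus an integer can be compared in constant time, using $Z$ and the ranks of $\rho$. The index $a$ of Lemma~\ref{lem:structure} is the largest $a\le c$ with $a\equiv c\pmod B$ and
\[
\Phi(a)-\lfloor a/B\rfloor>\Phi(b-1)-\lfloor c/B\rfloor-1 .
\]
A tree of maxima for each residue class finds it, or shows that it does not exist, in time $O(\log n)$. Next,
\begin{equation}\label{eq:round}
X_b(t)=Z(t)-Z(b-1)-\mathbf 1[\rho(t)<\rho(b-1)] .
\end{equation}
So the sum in \eqref{eq:V} is obtained from prefix sums of $\Delta_t$, $t\Delta_t$, and $Z(t)\Delta_t$, together with one rectangle query on the points $(t,\operatorname{rank}\rho(t))$ with weights $\Delta_t$.

To list the live columns, scan for each $c$ the blocks with $u\ge c$ from left to right, stopping at the first for which $c$ is not live. By \eqref{eq:finite} and Claim~\ref{cl:live}, this finds them all with $O(n)$ tests of finiteness. These tests do not involve $G$.

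Now process the blocks from left to right. On reaching $[u,v]$, we know $G(0),\dots,G(u)$. We find the best outer entry of every row by the usual divide and conquer for monotone matrices \cite{SMAWK}. Scan the middle row $b$ over the current live columns. Recurse on the earlier rows with the columns up to $c^*(b)$, and on the later rows with the columns from $c^*(b)$ on. This is valid by Claim~\ref{cl:monotone}. If the middle row has no finite outer entry, then by \eqref{eq:finite} no later row has one, and we recurse only on the earlier rows. Each level of the recursion evaluates a number of entries linear in the number of rows and live columns. By Claim~\ref{cl:live}, all blocks together need $O(n\log n)$ evaluations.

We then compute $G(b)$ for the rows of the block in increasing order, as the smaller of the best outer and best inner entry. To enforce $b\le c+B$ in \eqref{eq:inner}, add a sufficiently large multiple of $\max(0,b-c-B)$. For inner columns $c<c'$, the entry of $c$ minus the entry of $c'$ is then nondecreasing in $b$. So once $c'$ is at least as good as $c$, it remains so. As in the least weight subsequence problem \cite{HL}, we keep the candidate columns in a double-ended queue, each with the interval of future rows for which it is best. A new column takes over a suffix of the rows, which we find by popping candidates from the back and doing one binary search. This takes amortized time $O(\log n)$ per row.

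Finally, we follow the stored choices of $a$ back from $b=n$ and recover the plan from \eqref{eq:round} in time $O(n)$.
\end{proof}

It remains to pass from prices back to the budget.

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
By Lemma~\ref{lem:pre}, or because $m\ge k$, we may assume that machines are unlimited. Let $F(\alpha)$ be the least waiting time of a profile of size $\alpha$ that satisfies \eqref{eq:H}. The function $F$ is nonincreasing, it is convex by Lemma~\ref{lem:splice}, and its finite values are integers in $[0,nU]$. A feasible size $\alpha$ is optimal at price $\lambda$ exactly when
\begin{equation}\label{eq:slopes}
F(\alpha)-F(\alpha+1)\le\lambda\le F(\alpha-1)-F(\alpha).
\end{equation}

Compute the clock once, by Lemma~\ref{lem:compute}. For an integer $\mu\in[0,nU]$, let $Y_\mu$ be the profile that Lemma~\ref{lem:priced} returns at price $\mu+\frac12$, and let $\alpha_\mu$ be its size. Then $\alpha_{nU}$ is the least feasible size, so we report infeasibility if it exceeds $k$. If $\alpha_0\le k$, we return $Y_0$. In this case \eqref{eq:slopes} gives $F(\alpha_0)=F(\alpha_0+1)$, so $\alpha_0$ minimizes $F$.

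Otherwise, binary search finds $\mu$ with $\alpha_\mu\le k<\alpha_{\mu-1}$. The bounds in \eqref{eq:slopes} are integers or $\infty$, so both $Y_\mu$ and $Y_{\mu-1}$ are optimal at price $\mu$. Apply Lemma~\ref{lem:splice} to them with $\beta=k$. The two new profiles have the same total size and no greater total waiting time, so both are optimal at price $\mu$. The one of size $k$ therefore has waiting time $F(k)$. The greedy assignment turns it into a schedule in time $O(n\log n)$.

We call Lemma~\ref{lem:priced} $O(\log(nU))$ times, which dominates the runtime. The rectangle queries use space $O(n\log n)$, and everything else uses space $O(n)$.
\end{proof}

\section{Uniform jobs, arbitrary deadlines}\label{sec:uniform}

We turn to Theorem~\ref{thm:uniform}, where \eqref{eq:M} can no longer be dropped. Take an optimal schedule and start each batch as early as possible, keeping its jobs and the order on each machine. Every batch then starts at a release time or at the end of another batch. So, as in \cite{Baptiste,DKZ}, it suffices to allow the start times $r_j+ip\le\max_{j'}d_{j'}-p$ with $0\le i<k$. This gives $L\le kn$ distinct positions.

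The constraints \eqref{eq:H} and \eqref{eq:M} and the budget all bound differences of two variables. We now express the waiting time through differences as well. Number the jobs by release time, and think of job $j$ as using seat $j\bmod B$ of its batch. The seats serve only to count waiting jobs; the actual schedule comes from Lemma~\ref{lem:greedy}. Let $R_t=\{j\in[n]:A(t)-B<j\le A(t)\}$, and write $z^+=\max(z,0)$.

\begin{lemma}\label{lem:seats}
For a profile $Y$, let $x_1,\dots,x_n$ be the least integers satisfying
\begin{equation}\label{eq:seats}
x_j\ge Y(\ell_j-1)+1\ \text{ for all } j,\qquad x_j\ge x_{j-B}+1\ \text{ for } j>B .
\end{equation}
Then $Q_Y(t)=\sum_{j\in R_t}(x_j-Y(t))^+$ for every position $t$.
\end{lemma}
\begin{proof}
Unrolling \eqref{eq:seats} gives $x_j=\max_i\,(Y(\ell_{j-iB}-1)+i+1)$, over $i\ge0$ with $j-iB\ge1$.

Fix $t$ and $\sigma\in\{0,\dots,B-1\}$, and let $j=A(t)-\sigma$. For $s\le t$, let $\nu(s)=\lceil(j-A(s))/B\rceil$. This is the number of jobs among $j,j-B,j-2B,\dots$ that are released after position $s$. By the definition of $Q_Y$,
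\[
\Bigl\lceil\frac{Q_Y(t)-\sigma}{B}\Bigr\rceil=\max_{s\le t}\bigl(\nu(s)+Y(s)\bigr)-Y(t).
\]
If $j\le0$, then $\nu$ vanishes and the right side is $0$.

If $j\ge1$, we claim that the maximum equals $\max(Y(t),x_j)$. The terms with $\nu(s)=0$ are at most $Y(t)$, with equality at $s=t$. If $\nu(s)=i+1\ge1$, then $s\le\ell_{j-iB}-1$, so the term is at most $x_j$. Conversely, $s=\ell_{j-iB}-1$ has $\nu(s)\ge i+1$, so some term is at least $x_j$. The right side is thus $(x_j-Y(t))^+$.

Now sum over $\sigma$, using $\sum_{\sigma=0}^{B-1}\lceil(q-\sigma)/B\rceil=q$ for every integer $q$.
\end{proof}

We use two published algorithms, both randomized and successful with high probability. On a graph with $M$ arcs, integer capacities at most $K$, and integer costs of absolute value at most $C$, a minimum cost circulation can be found in time $M^{1+o(1)}\log K\log C$ \cite{CKLPPS}. If there is no negative cycle, shortest paths from one source can be found in time $O(M\log^8M\log C)$ \cite{BNW}.

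\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Consider the following program in the integer variables $Y(0),\dots,Y(L)$ and $x_1,\dots,x_n$:
\begin{align*}
\text{minimize}\quad&\sum_{t=1}^{L-1}\ \sum_{j\in R_t}\Delta_t\,(x_j-Y(t))^+\\
\text{subject to}\quad& Y\text{ nondecreasing},\quad \eqref{eq:H},\quad\eqref{eq:M},\quad\eqref{eq:seats},\quad Y(L)-Y(0)\le k .
\end{align*}
The objective is nondecreasing in each $x_j$. By Lemmas~\ref{lem:greedy} and~\ref{lem:seats}, the optimum is $\OPT(k)-np$, and an optimal $Y$ yields an optimal schedule.

Since $Y$ is nondecreasing, \eqref{eq:H} is needed only for $s=\ell_j-1$ and $t=e_{j'}$ with $j,j'\in[n]$, and \eqref{eq:M} only for the least admissible $s$ for each $t$. The number of terms and constraints is then $O(BL+n^2)$, which is $O(Bkn)$ because $n\le Bk$. They can be listed in time $O(Bkn\log n)$.

Let $z$ denote the vector of all variables. Each constraint has the form $z_w-z_v\le\gamma$ for an integer $\gamma$ with $|\gamma|\le n$. Replace it by the penalty $(2nU+1)(z_w-z_v-\gamma)^+$. A feasible program has optimum at most $nU$. So an integer minimizer of the penalized objective is an optimal solution if the program is feasible, and it violates a constraint otherwise. The penalized objective has the form
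\[
P(z)=\sum_{e=(v,w)}\kappa_e\,(z_w-z_v-\gamma_e)^+ .
\]

Regard each term $e$ as an arc from $v$ to $w$ with capacity $\kappa_e$ and cost $\gamma_e$. For every circulation $\varphi$ and every $z$,
\[
P(z)\ge\sum_{e=(v,w)}\varphi_e\,(z_w-z_v-\gamma_e)=-\sum_e\gamma_e\varphi_e .
\]
Take $\varphi$ of minimum cost, so that its residual graph has no negative cycle. Let $z$ be the distances in that graph from a new source joined to every vertex at cost $0$. These distances are integers. If $z_w-z_v-\gamma_e>0$ then $\varphi_e=\kappa_e$, and if $z_w-z_v-\gamma_e<0$ then $\varphi_e=0$. Hence equality holds above, and $z$ minimizes $P$.

The graph has $O(Bkn)$ arcs, capacities $O(nU)$, and costs of absolute value at most $n$. The two cited algorithms therefore take time $(Bkn)^{1+o(1)}\log U$.
\end{proof}

\subsection*{Other objectives}

Suppose job $j$ pays $f_j(C_j)$. Here $f_j$ is a nondecreasing integer function on $\{0,\dots,\max_id_i\}$ that can be evaluated in constant time, and $U$ is enlarged so that $|f_j|\le U$. Adapting Baptiste's notion \cite{Baptiste}, we call the objective $\sum_jf_j(C_j)$ \emph{ordered} if we are given an order of the jobs such that, whenever $i$ precedes $j$, we have $d_i\le d_j$ and $f_i-f_j$ is nondecreasing.

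Flow time is ordered for any deadlines. Weighted flow time is ordered if heavier jobs never have later deadlines. Total tardiness is ordered if jobs with earlier due dates never have later deadlines. The last two conditions hold when there are no hard deadlines, which we model by setting every $d_j=\max_ir_i+np$.

\begin{thm}\label{thm:ordered}
For uniform jobs on $m$ identical machines and an ordered objective, the least cost with at most $k$ batches is convex in $k$ on the range where it is finite. A randomized algorithm finds an optimal schedule, or reports that none exists, in time $(Bkn^2)^{1+o(1)}\log U$ with high probability.
\end{thm}
\begin{proof}
Use the given order as the priority order, number the jobs by it, and let $J_i$ consist of the first $i$ jobs. Put $\delta_i(t)=f_i(\tau_{t+1}+p)-f_i(\tau_t+p)$ and $\delta_{n+1}(t)=0$. Then $\delta_i(t)\ge\delta_{i+1}(t)$ for all $i$ and $t$. Job $i$ pays $f_i(r_i+p)$, plus $\delta_i(t)$ for every $t$ after which it waits. By summation by parts and Lemma~\ref{lem:greedy}, the greedy assignment is optimal for any profile $Y$ satisfying \eqref{eq:H}, and its cost is
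\[
\sum_{i=1}^n f_i(r_i+p)+\sum_{t=1}^{L-1}\sum_{i=1}^n\bigl(\delta_i(t)-\delta_{i+1}(t)\bigr)\,Q^{J_i}_Y(t).
\]
The coefficients are nonnegative. By Lemma~\ref{lem:lattice}, the proofs of Lemma~\ref{lem:splice} and Theorem~\ref{thm:convex} therefore apply with this cost in place of $W$.

For the algorithm, the same $L\le kn$ start times suffice, because each $f_j$ is nondecreasing. Apply Lemma~\ref{lem:seats} to each set $J_i$, with its own variables $x$. This multiplies the number of arcs by at most $n$. The double sum above is at most $2nU$, so the same penalty works, and the rest of the proof of Theorem~\ref{thm:uniform} is unchanged.
\end{proof}

\section{Conclusion and Future Work}

Agreeable deadlines are not needed to minimize flow time quickly under an active time budget. Unit jobs with arbitrary windows can be scheduled optimally in time $O(n\log^2n\log(nU))$, and uniform jobs reduce to one minimum cost circulation with $O(Bkn)$ arcs. On any number of identical machines the Pareto frontier is convex, so each of its points is optimal for some price per batch.

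For uniform jobs with $m<k$, our bound lies between about $n^2$ and $n^3$ and relies on general flow algorithms that are not known to be practical. We do not know whether the clock can be made to account for batches that block each other, even on one machine. We also do not know how to remove the dependence on $U$ from Theorem~\ref{thm:unit}. Finally, our results require every job to be completed. The variant of \cite{DKZ} in which only a subset is completed is not covered, and it is natural to ask whether it can be solved as quickly for unit jobs with arbitrary deadlines.

\end{document}
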